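# Optimal worst-case convergence factors of linear-span methods with inexact sweeps for augmented systems

Claude

*Autonomous unpublished manuscript*

**MSC:** 65F08, 65F10, 65Y20

**Keywords:** Augmented system; Generalized symmetric SOR method; Inexact inner solves; Optimal convergence factor; Lower bound

**Abstract.** Chao, Zhang and Lu (2014) showed that the generalized symmetric SOR method (GSSOR), which solves twice per step with the leading block $A$, has the same optimal convergence factor as the GSOR method, which solves once. In this note $A$ is replaced by a symmetric positive definite preconditioner $P$, and the Schur complement by a symmetric positive definite $Q$. For given spectral bounds on $P^{-1}A$ and $Q^{-1}B^TP^{-1}B$, we determine the optimal worst-case factor of all linear-span methods that make $s$ solves with $P$ and one solve with $Q$ in every step. Two solves with $P$ recover the worst-case factor of the exact GSSOR method, and further solves, even exact ones, do not lower the worst-case error. With one solve the optimal factor is strictly larger, and it is attained by the accelerated Bramble–Pasciak iteration.

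## 1. Introduction

We study the augmented system

$$
\begin{pmatrix}A&B\\ B^T&0\end{pmatrix}\begin{pmatrix}x\\ y\end{pmatrix}=\begin{pmatrix}b\\ q\end{pmatrix},\tag{1.1}
$$

in which $A\in\mathbb R^{n\times n}$ is symmetric positive definite and $B\in\mathbb R^{n\times m}$ has rank $m$. Such systems come from incompressible flow, mixed finite elements and constrained optimization; see [1]. We write $S=B^TA^{-1}B$ for the Schur complement, and $Q$ for a symmetric positive definite approximation to it.

The relaxation methods for (1.1) include the inexact Uzawa methods [2–4], the SOR-like method [5] and the GSOR method [6]. Zhang and Lu [7] added a backward sweep to GSOR and obtained the GSSOR method. Chao, Zhang and Lu [8] found its optimal parameters and its optimal convergence factor

$$
\frac{\sqrt{\mu_{\max}}-\sqrt{\mu_{\min}}}{\sqrt{\mu_{\max}}+\sqrt{\mu_{\min}}},\tag{1.2}
$$

where $\mu_{\min}$ and $\mu_{\max}$ are the extreme eigenvalues of $Q^{-1}S$. They observed in [8, Remark 2.6] that GSOR has the same factor. Thus a second exact solve with $A$ gains nothing.

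We ask what the second solve can gain when it is inexact. Let $P$ be a symmetric positive definite approximation to $A$, and suppose that

$$
\sigma(P^{-1}A)\subset[\alpha^{-1},\alpha],\qquad \sigma(Q^{-1}B^TP^{-1}B)\subset[\beta^{-1},\beta],\qquad \alpha>1,\quad \beta\ge1,\tag{1.3}
$$

where $\sigma$ denotes the spectrum. The symmetric form of the intervals only fixes the scaling of $P$ and $Q$. These conditions give $\sigma(Q^{-1}S)\subset[(\alpha\beta)^{-1},\alpha\beta]$, and both endpoints can occur. The worst case of (1.2) is therefore $(\alpha\beta-1)/(\alpha\beta+1)$.

Several methods solve with $P$ and $Q$ only. Bramble and Pasciak [9] gave a positive definite reformulation that uses one solve with $P$ per step; see also [10,11]. Methods with two such solves were studied by Bank, Welfert and Yserentant [12], Zulehner [10], and Schöberl and Zulehner [13]. The estimates of [13] give $O(\alpha\beta)$ steps per digit. For $\beta=1$, the projected conjugate gradient method [14] already has the factor $(\alpha-1)/(\alpha+1)$. In convex optimization, upper and lower bounds of order $\alpha\beta$ were proved by Scaman et al. [15] and Salim et al. [16]; see also [17]. These results settle the order of the work. To our knowledge, they leave the optimal factor undetermined.

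In this paper we find the optimal factor under (1.3) for all linear-span methods. This class, defined in Section 2, contains the usual preconditioned relaxation and Krylov methods. Put

$$
\gamma_1=\frac{\alpha(1+\beta)+\sqrt{\alpha^2(1+\beta)^2-4\beta}}{2},\qquad \gamma_2=\alpha\beta,\qquad \rho_s=\frac{\gamma_s-1}{\gamma_s+1}\quad(s=1,2).\tag{1.4}
$$

Suppose that each step contains one solve with $Q$. With one solve with $P$ per step, the optimal worst-case factor is $\rho_1$. With two or more it is $\rho_2<\rho_1$, even if exact solves with $A$ are allowed, and in this case we find the exact minimax error in $y$ after every step. The two main new ingredients are an iteration that attains $\rho_2$ with two inexact sweeps for every $\beta$, and an example showing that $\rho_1$ cannot be improved with one sweep.

## 2. Optimal convergence factors with inexact sweeps

Fix $\alpha>1$ and $\beta\ge1$. We call a system (1.1), together with $P$ and $Q$, *admissible* if (1.3) holds. Its solution is denoted by $z_*=(x_*,y_*)$, and $\|y\|_S^2=y^TSy$. From (1.4),

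$$
\gamma_1+\frac{\beta}{\gamma_1}=\alpha\beta+\alpha,\qquad \gamma_2+\frac{\beta}{\gamma_2}=\alpha\beta+\frac1\alpha .\tag{2.1}
$$

Both $\gamma_1$ and $\gamma_2$ exceed $\sqrt\beta$, and $t+\beta/t$ increases for $t\ge\sqrt\beta$. Hence $\gamma_1>\gamma_2=\alpha\beta$.

Replacing the solves with $A$ in the GSSOR method by corrections with $P$ gives

$$
\begin{cases}
x^{(k+1/2)}=x^{(k)}+\omega P^{-1}(b-Ax^{(k)}-By^{(k)}),\\
y^{(k+1)}=y^{(k)}+\hat\tau\,Q^{-1}(B^Tx^{(k+1/2)}-q),\\
x^{(k+1)}=x^{(k+1/2)}+\omega P^{-1}(b-Ax^{(k+1/2)}-By^{(k+1)}),
\end{cases}\tag{2.2}
$$

where $\hat\tau=\tau(2-\tau)/(1-\tau)$. For $P=A$ this is the method of [7,8]. We first show that no choice of its parameters reaches $\rho_2$.

**Lemma 2.1.** *Fix real $\omega$ and $\hat\tau$, and let $\rho_G$ be the supremum of the spectral radius of the iteration (2.2) over all admissible systems. Then*

$$
\rho_G\ge\frac{\alpha^2-1}{\alpha^2+1}\qquad\text{and}\qquad \rho_G>\rho_2 .
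$$

**Proof.** Take $n=m=1$, $P=Q=1$, $A=a\in[\alpha^{-1},\alpha]$ and $B^2=\nu\in[\beta^{-1},\beta]$. With $h=(1-\omega a)^2$ and $\mu=\nu/a$, the characteristic polynomial of (2.2) is

$$
\chi(\lambda)=(\lambda-1)(\lambda-h)+\hat\tau\mu(1-h)\lambda .
$$

The product of its roots is $h$. Thus $\rho_G\ge\max_a|1-\omega a|\ge(\alpha^2-1)/(\alpha^2+1)$.

Now suppose that $\rho_G\le\rho:=\rho_2$. Then $h\le\rho^2$ and $\chi(\pm\rho)\ge0$, so

$$
\frac{(1-\rho)(\rho-h)}{\rho(1-h)}\le\hat\tau\mu\le\frac{(1+\rho)(\rho+h)}{\rho(1-h)} .\tag{2.3}
$$

The left side strictly decreases with $h$, and the right side strictly increases. At $h=\rho^2$ they equal $(\alpha\beta)^{-1}$ and $\alpha\beta$. The choices $(a,\nu)=(\alpha,\beta^{-1})$ and $(a,\nu)=(\alpha^{-1},\beta)$ therefore force $\hat\tau=1$, with $h=\rho^2$ for both. It follows that $\omega/\alpha=1-\rho$ and $\omega\alpha=1+\rho$, and hence that $\beta=\alpha$.

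Finally, take $\nu=\alpha^{-1}$ and choose $a$ with $\omega a=1+\rho/2$. Then

$$
\hat\tau\mu(1-h)=(1-\rho)(1-\rho/2)<(1-\rho)(1-\rho/4)=\frac{(1-\rho)(\rho-h)}{\rho},
$$

contrary to (2.3). $\square$

Next we define the class of competing methods. A *linear-span method* maintains subspaces $\mathcal X\subset\mathbb R^n$ and $\mathcal Y\subset\mathbb R^m$, both initially zero, and takes its iterates from $\mathcal X\times\mathcal Y$. It enlarges the subspaces by two operations:

$$
\begin{aligned}
\text{inner solve:}&\quad \mathcal X\leftarrow\mathcal X+P^{-1}(\operatorname{span}\{b\}+A\mathcal X+B\mathcal Y),\\
\text{outer solve:}&\quad \mathcal Y\leftarrow\mathcal Y+Q^{-1}(\operatorname{span}\{q\}+B^T\mathcal X).
\end{aligned}
$$

A *step with $s$ sweeps* consists of $s$ inner solves followed by one outer solve. We write $s=\infty$ if a step may contain any number of inner solves, each with $P^{-1}$ or with $A^{-1}$ in its place. The coefficients that select the iterates may depend on the system in any way. The iterates $y^{(k)}$ of (2.2), started from zero, are covered by $s=2$. A nonzero initial guess is treated by passing to the residual equation.

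Let $\mathcal Y_k$ be the space $\mathcal Y$ after $k$ steps with $s$ sweeps, and define

$$
E_s(k)=\sup\ \min_{y\in\mathcal Y_k}\frac{\|y-y_*\|_S}{\Delta},\qquad \Delta^2=\|y_*\|_S^2+\alpha\,b^TP^{-1}b .\tag{2.4}
$$

The supremum is over admissible systems of all sizes with nonzero right-hand side. Since $b=Ax_*+By_*$, the quantity $\Delta$ is a norm of the initial error. It reduces to $\|y_*\|_S$ when $b=0$. We also put

$$
\varepsilon_k(\rho)=\frac{2\rho^k}{1+\rho^{2k}} .
$$

We now construct the optimal iterations. Given $z=(x,y)$, make one or two sweeps on the first block equation, with relaxation parameters $\alpha$ and $\alpha^{-1}$:

$$
x_1=x+\alpha P^{-1}(b-Ax-By),\qquad x_2=x_1+\alpha^{-1}P^{-1}(b-Ax_1-By).
$$

For $s=1,2$ define the correction

$$
d_s(z)=\begin{pmatrix}P^{-1}(b-Ax-By)\\ Q^{-1}(B^Tx_s-q)\end{pmatrix},
$$

and iterate according to

$$
z^{(k+1)}=z^{(k)}+\xi_k\,d_s(z^{(k)})+\eta_k\,(z^{(k)}-z^{(k-1)}),\qquad z^{(0)}=z^{(-1)}=0 .\tag{2.5}
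$$

This is a linear-span method with $s$ sweeps per step. The correction $d_1$ is that of Bramble and Pasciak [9], with a particular scaling of the two blocks. In $d_2$, the second sweep enters only the correction of $y$. For $s=2$, a step of (2.5) needs the same solves and matrix products as a step of (2.2), and it stores one previous iterate.

The map $d_s$ is affine and vanishes at $z_*$, so $d_s(z)=-\mathcal K_s(z-z_*)$ for a matrix $\mathcal K_s$. The next lemma shows that $\mathcal K_2$ has the same spectral enclosure as $Q^{-1}S$. The symmetrization in its proof follows the idea of [9].

**Lemma 2.2.** *Let the system be admissible and let $s\in\{1,2\}$. Then $\sigma(\mathcal K_s)\subset[\gamma_s^{-1},\gamma_s]$. Moreover, for every real polynomial $p$, the second block $v$ of the vector $p(\mathcal K_s)z_*$ satisfies*

$$
\|v\|_S\le\Delta\max_{\gamma_s^{-1}\le\lambda\le\gamma_s}|p(\lambda)| .\tag{2.6}
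$$

**Proof.** Passing to the variables $P^{1/2}x$ and $Q^{1/2}y$, we may assume that $P=I$ and $Q=I$. We may also assume that $\sigma(A)$ lies in the open interval $(\alpha^{-1},\alpha)$. Indeed, $(1-t)A+tI$ has this property for $0<t<1$, and both assertions persist as $t\to0$. Write $\gamma=\gamma_s$.

We have $x_s=x+R(b-Ax-By)$, where $R$ and $W=RA-I$ are given by

$$
\begin{aligned}
s=1:&\quad R=\alpha I, & W&=\alpha A-I,\\
s=2:&\quad R=(\alpha+\alpha^{-1})I-A, & W&=(\alpha I-A)(A-\alpha^{-1}I).
\end{aligned}
$$

In both cases $W$ is positive definite, $R\preceq\alpha I$, and

$$
\mathcal K_s=\begin{pmatrix}A&B\\ B^TW&B^TRB\end{pmatrix}.
$$

Let $\mathcal W=\operatorname{diag}(W,I)$. The matrix $\mathcal W\mathcal K_s$ is symmetric. With $g=Bv$, its quadratic form at $(u,v)$ is

$$
F(u,v)=u^TWAu+2u^TWg+g^TRg=\|v\|_S^2+(Au+g)^T(R-A^{-1})(Au+g).\tag{2.7}
$$

We claim that

$$
\gamma^{-1}\big(u^TWu+\beta\,g^Tg\big)\le F(u,v)\le\gamma\big(u^TWu+\beta^{-1}g^Tg\big).\tag{2.8}
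$$

Expand $u$ and $g$ in an orthonormal eigenbasis of $A$. Let $a$ be an eigenvalue of $A$, and let $r$ and $w=ar-1>0$ be the corresponding eigenvalues of $R$ and $W$. For (2.8) it suffices that the matrices

$$
\begin{pmatrix}w(a-\gamma^{-1})&w\\ w&r-\beta/\gamma\end{pmatrix},\qquad
\begin{pmatrix}w(\gamma-a)&-w\\ -w&\gamma/\beta-r\end{pmatrix}
$$

be positive semidefinite. Their leading entries are positive because $\gamma\ge\alpha$. Their determinants are, respectively,

$$
\frac{w}{\gamma}\Big(\gamma+\frac\beta\gamma-\beta a-r\Big),\qquad
\frac{w\gamma}{\beta}\Big(\gamma+\frac\beta\gamma-a-\beta r\Big).
$$

Since $a\le\alpha$ and $r\le\alpha$, both $\beta a+r$ and $a+\beta r$ are at most $a+r+(\beta-1)\alpha$. For $s=1$ we have $a+r\le2\alpha$, and for $s=2$ we have $a+r=\alpha+\alpha^{-1}$. By (2.1), both determinants are nonnegative. This proves (2.8).

By (1.3), $\beta^{-1}g^Tg\le v^Tv\le\beta\,g^Tg$. Therefore (2.8) gives

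$$
\gamma^{-1}\mathcal W\preceq\mathcal W\mathcal K_s\preceq\gamma\,\mathcal W ,
$$

and the spectral inclusion follows.

The matrix $\mathcal K_s$ is self-adjoint in the inner product defined by $\mathcal W\mathcal K_s$. Hence

$$
F(p(\mathcal K_s)z_*)\le F(z_*)\max_{\gamma^{-1}\le\lambda\le\gamma}|p(\lambda)|^2 .
$$

Since $0\preceq A^{-1}W=R-A^{-1}\preceq\alpha I$, (2.7) shows that $F(u,v)\ge\|v\|_S^2$ and $F(z_*)\le\Delta^2$. This proves (2.6). $\square$

The parameters in (2.5) are now the classical Chebyshev and second-order Richardson parameters [18].

**Lemma 2.3.** *Let the system be admissible, let $s\in\{1,2\}$, and put $\rho=\rho_s$.*

*(a) If $\xi_0=(1-\rho^2)/(1+\rho^2)$, $\eta_0=0$, and*

$$
\xi_k=(1-\rho^2)\frac{1+\rho^{2k}}{1+\rho^{2k+2}},\qquad \eta_k=\frac{\rho^2+\rho^{2k}}{1+\rho^{2k+2}}\qquad(k\ge1),
$$

*then the iterates (2.5) satisfy $\|y^{(k)}-y_*\|_S\le\varepsilon_k(\rho)\Delta$.*

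*(b) If $\xi_k=1-\rho^2$ and $\eta_k=\rho^2$ for all $k$, then the stationary iteration (2.5) has spectral radius $\rho$.*

**Proof.** (a) Write $\gamma=\gamma_s$, and let $T_k$ be the Chebyshev polynomial of degree $k$. Its three-term recurrence gives $z^{(k)}-z_*=-p_k(\mathcal K_s)z_*$, where

$$
p_k(\lambda)=T_k\Big(\frac{\gamma+\gamma^{-1}-2\lambda}{\gamma-\gamma^{-1}}\Big)\Big/\,T_k\Big(\frac{\rho+\rho^{-1}}2\Big).
$$

The denominator equals $1/\varepsilon_k(\rho)$, and the numerator has modulus at most one on $[\gamma^{-1},\gamma]$. Now apply (2.6).

(b) The eigenvalues $\zeta$ of the iteration satisfy

$$
\zeta^2-\big(1+\rho^2-(1-\rho^2)\lambda\big)\zeta+\rho^2=0,\qquad\lambda\in\sigma(\mathcal K_s).
$$

By Lemma 2.2, $(1-\rho)^2\le(1-\rho^2)\lambda\le(1+\rho)^2$. The discriminant is therefore nonpositive, and $|\zeta|=\rho$. $\square$

For the lower bounds we use systems in which information advances by one index per step, a device familiar from convex optimization [19,15]. Fix $k\ge1$, and let $m=2k$ and $n=4k$. Let $e_j$ be the coordinate vectors of $\mathbb R^m$, with indices taken modulo $m$, and let $Ze_j=e_{j+1}$. Put

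$$
Z_\pm=\tfrac12(I\pm Z),\qquad U=Z_+^TZ_+,\qquad V=Z_-^TZ_-,\qquad \Lambda(t)=t^{-1}U+tV\quad(t>0).
$$

The matrices $U$ and $V$ are circulant and positive semidefinite, and $U+V=I$. We take

$$
P=I,\quad Q=I,\quad b=0,\quad q=-e_0,\quad B=\begin{pmatrix}\beta^{-1/2}Z_+\\ \beta^{1/2}Z_-\end{pmatrix},\tag{2.9}
$$

and one of the two leading blocks

$$
A_1=\alpha^{-1}I+(\alpha-\alpha^{-1})LL^T,\qquad A_2=\begin{pmatrix}\alpha I&0\\0&\alpha^{-1}I\end{pmatrix},\qquad\text{where } L=\begin{pmatrix}Z_+\\-Z_-\end{pmatrix}.\tag{2.10}
$$

Since $L^TL=I$ and $B^TB=\Lambda(\beta)$, both systems are admissible.

**Lemma 2.4.** *The Schur complements of the systems (2.9)–(2.10) are*

$$
B^TA_1^{-1}B=\alpha^{-1}\Lambda(\gamma_1)\Lambda(\beta/\gamma_1),\qquad B^TA_2^{-1}B=\Lambda(\gamma_2).\tag{2.11}
$$

*Moreover, if $t>0$, $t\ne1$ and $\rho=(t-1)/(t+1)$, then*

$$
e_0^T\Lambda(t)^{-1}e_0=\frac{1+\rho^{2k}}{1-\rho^{2k}},\qquad e_k^T\Lambda(t)^{-1}e_0=\frac{2\rho^k}{1-\rho^{2k}} .\tag{2.12}
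$$

**Proof.** The formula for $A_2$ is immediate. For $A_1$ we have $A_1^{-1}=\alpha I-(\alpha-\alpha^{-1})LL^T$, and

$$
L^TB=\beta^{-1/2}(U-\beta V),\qquad B^TB=\beta^{-1}(U+\beta^2V)(U+V).
$$

Consequently,

$$
\begin{aligned}
\alpha\beta\,B^TA_1^{-1}B&=\alpha^2(U+\beta^2V)(U+V)-(\alpha^2-1)(U-\beta V)^2\\
&=U^2+\big(\alpha^2(1+\beta)^2-2\beta\big)UV+\beta^2V^2\\
&=(U+\gamma_1^2V)(U+\beta^2\gamma_1^{-2}V),
\end{aligned}
$$

where the last line uses (2.1). This product equals $\beta\Lambda(\gamma_1)\Lambda(\beta/\gamma_1)$, which proves (2.11).

For (2.12), note that

$$
(\rho^{-1}-\rho)\Lambda(t)=(\rho+\rho^{-1})I-Z-Z^T .
$$

Let $f\in\mathbb R^m$ have the entries $f_j=\rho^j+\rho^{2k-j}$ for $0\le j\le2k$, so that $f_0=f_{2k}$. The matrix on the right maps $f$ to $(\rho^{-1}-\rho)(1-\rho^{2k})e_0$. Hence $\Lambda(t)^{-1}e_0=f/(1-\rho^{2k})$, and (2.12) follows. $\square$

**Lemma 2.5.** *For the system (2.9), let either $A=A_1$ and $s=1$, or $A=A_2$ and $1\le s\le\infty$. Then every $y\in\mathcal Y_k$ satisfies*

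$$
\frac{\|y-y_*\|_S}{\Delta}\ge\frac{|e_k^TS^{-1}e_0|}{e_0^TS^{-1}e_0}.\tag{2.13}
$$

**Proof.** For $j\ge0$ let $Y_j=\operatorname{span}\{e_{-j},\dots,e_j\}$. Let $X_j\subset\mathbb R^n$ consist of the vectors whose two blocks both lie in $\operatorname{span}\{e_{1-j},\dots,e_j\}$, with $X_0=\{0\}$. Both $B$ and $L$ map $Y_j$ into $X_{j+1}$, and both $B^T$ and $L^T$ map $X_j$ into $Y_j$. In particular,

$$
A_1X_j\subset X_{j+1},\qquad A_2^{\pm1}X_j\subset X_j .
$$

We show by induction that $\mathcal X\subset X_{j-1}$ and $\mathcal Y\subset Y_{j-1}$ after $j$ steps. For $j=1$ this holds because $b=0$ and $q=-e_0$. Suppose that it holds after $j$ steps. If $A=A_1$, the next inner solve leaves $\mathcal X$ inside $X_j$. If $A=A_2$, the same is true of any number of inner solves, exact or inexact. The outer solve then leaves $\mathcal Y$ inside $Y_j$, as required.

Thus $e_k^Ty=0$ for every $y\in\mathcal Y_k$. Since $y_*=S^{-1}e_0$, the Cauchy–Schwarz inequality gives

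$$
|e_k^TS^{-1}e_0|=|e_k^T(y-y_*)|\le(e_k^TS^{-1}e_k)^{1/2}\,\|y-y_*\|_S .
$$

By (2.11), $S$ is circulant. Hence $e_k^TS^{-1}e_k=e_0^TS^{-1}e_0=\Delta^2$, and (2.13) follows. $\square$

**Theorem 2.6.** *Let $\alpha>1$ and $\beta\ge1$. For every $k\ge1$, the optimal worst-case errors (2.4) of linear-span methods on the systems satisfying (1.3) obey*

$$
E_s(k)=\frac{2\rho_2^k}{1+\rho_2^{2k}}\qquad(2\le s\le\infty)\tag{2.14}
$$

*and*

$$
\frac{\rho_1^{k+1}}{1+\rho_1^{2k+2}}\le E_1(k)\le\frac{2\rho_1^k}{1+\rho_1^{2k}} .\tag{2.15}
$$

*Hence the optimal convergence factor $\lim_{k\to\infty}E_s(k)^{1/k}$ equals $\rho_1$ for $s=1$, and equals $\rho_2=(\alpha\beta-1)/(\alpha\beta+1)<\rho_1$ for $2\le s\le\infty$. The iteration (2.5), with one or two sweeps respectively, attains these factors with the parameters of Lemma 2.3.*

**Proof.** The upper bounds follow from Lemma 2.3(a), since $E_s(k)\le E_2(k)$ for $s\ge2$. For the lower bounds we distinguish two cases.

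*Case I: $2\le s\le\infty$.* Take $A=A_2$, so that $S=\Lambda(\gamma_2)$. By (2.12), the right side of (2.13) equals $\varepsilon_k(\rho_2)$. This proves (2.14).

*Case II: $s=1$.* First let $k$ be even, and take $A=A_1$. Put

$$
\gamma'=\frac{\gamma_1}{\beta},\qquad \rho'=\frac{\gamma'-1}{\gamma'+1},\qquad c=\gamma_1-\frac1{\gamma_1},\qquad c'=\gamma'-\frac1{\gamma'} .
$$

Since $1<\gamma'\le\gamma_1$, we have $0<\rho'\le\rho_1$ and $0<c'\le c$.

In the matrix $c\Lambda(1/\gamma')+c'\Lambda(\gamma_1)$, the coefficients of $U$ and $V$ are equal. This matrix is therefore a positive multiple of $I$. By (2.11), $S^{-1}$ is then a positive multiple of

$$
c\,\Lambda(\gamma_1)^{-1}+c'\Lambda(1/\gamma')^{-1}.
$$

Apply (2.12) with $t=\gamma_1$ and with $t=1/\gamma'$; for the latter, $\rho=-\rho'$. As $k$ is even, we obtain

$$
\frac{e_k^TS^{-1}e_0}{e_0^TS^{-1}e_0}=\frac{\theta\,\varepsilon_k(\rho_1)+\theta'\varepsilon_k(\rho')}{\theta+\theta'},\qquad
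\theta=c\,\frac{1+\rho_1^{2k}}{1-\rho_1^{2k}},\qquad \theta'=c'\,\frac{1+\rho'^{\,2k}}{1-\rho'^{\,2k}} .
$$

Here $0<\theta'\le\theta$, so Lemma 2.5 gives $E_1(k)\ge\frac12\varepsilon_k(\rho_1)\ge\frac12\varepsilon_{k+1}(\rho_1)$.

If $k$ is odd, the inclusion $\mathcal Y_k\subset\mathcal Y_{k+1}$ and the even case give $E_1(k)\ge E_1(k+1)\ge\frac12\varepsilon_{k+1}(\rho_1)$. This proves (2.15). $\square$

**Remark 2.7.** With exact solves, one sweep and two sweeps give the same optimal factor [8, Remark 2.6]. Theorem 2.6 shows that with inexact solves the second sweep strictly improves the optimal worst-case factor, while no later sweep improves it.

The theorem also bounds methods that order their solves irregularly. A linear-span method with $k$ outer solves in total is covered by $E_\infty(k)$. A method with $k$ solves with $P$, no exact solves with $A$, and any number of outer solves is covered by $E_1(k+1)$, because an immediately repeated outer solve adds nothing. So $\rho_2$ is the best factor per solve with $Q$, and $\rho_1$ is the best factor per solve with $P$. We have not determined the optimal factor for a prescribed mixture of one-sweep and two-sweep steps.

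**Remark 2.8.** These results concern the worst case under (1.3). For an individual system, $\mu_{\max}/\mu_{\min}$ may be smaller than $\alpha^2\beta^2$, and the exact GSSOR method tuned to that system then has a factor below $\rho_2$. The size of the examples (2.9) grows with $k$. This is unavoidable, since Krylov methods terminate on a system of fixed size.

## 3. Numerical examples

The values in this section are evaluations of the formulas of Section 2, not measurements from computer runs.

**Example 3.1.** Let $\alpha=3/2$ and $\beta=2$. Then $\gamma_1=4$ and $\gamma_2=3$, so $\rho_1=3/5$ and $\rho_2=1/2$. The difference between one and two sweeps already appears after two steps.

For $k=2$, the system (2.9) with $A=A_1$ has $n=8$ and $m=4$. In Fourier order, its Schur complement has the eigenvalues $1/3$, $85/48$, $4/3$, $85/48$. Hence

$$
e_0^TS^{-1}e_0=\frac{1659}{1360},\qquad e_2^TS^{-1}e_0=\frac{891}{1360}.
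$$

By Lemma 2.5, every linear-span method with one sweep per step has, after two steps on this system, a relative error of at least $297/553\approx0.537$. By Lemma 2.3(a), two steps of (2.5) with two sweeps give a relative error of at most $8/17\approx0.471$ on every admissible system.

**Example 3.2.** Table 1 compares the two optimal factors with the lower bound $(\alpha^2-1)/(\alpha^2+1)$ for the inexact GSSOR method (2.2). The first row corresponds to $Q=B^TP^{-1}B$, for which $\rho_1^2=\rho_2$.

**Table 1.** Worst-case convergence factors under (1.3), rounded to four decimals.

| $\alpha$ | $\beta$ | Lower bound for (2.2), any parameters | One sweep, $\rho_1$ | Two sweeps or exact solves, $\rho_2$ |
|---|---|---|---|---|
| 10 | 1 | 0.9802 | 0.9045 | 0.8182 |
| 10 | 2 | 0.9802 | 0.9353 | 0.9048 |
| 10 | 5 | 0.9802 | 0.9672 | 0.9608 |
| 30 | 3 | 0.9978 | 0.9835 | 0.9780 |

In the last row, the method (2.2) needs asymptotically more than 1000 steps per decimal digit in the worst case, whatever its parameters. The best one-sweep method needs about 138. The iteration (2.5) with two sweeps needs about 104, using the same solves per step as (2.2). By Theorem 2.6, no linear-span method with one outer solve per step needs fewer in the worst case.

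## References

[1] M. Benzi, G.H. Golub, J. Liesen, Numerical solution of saddle point problems, Acta Numer. 14 (2005) 1–137.

[2] H.C. Elman, G.H. Golub, Inexact and preconditioned Uzawa algorithms for saddle point problems, SIAM J. Numer. Anal. 31 (1994) 1645–1661.

[3] J.H. Bramble, J.E. Pasciak, A.T. Vassilev, Analysis of the inexact Uzawa algorithm for saddle point problems, SIAM J. Numer. Anal. 34 (1997) 1072–1092.

[4] Z.-Z. Bai, Z.-Q. Wang, On parameterized inexact Uzawa methods for generalized saddle point problems, Linear Algebra Appl. 428 (2008) 2900–2932.

[5] G.H. Golub, X. Wu, J.-Y. Yuan, SOR-like methods for augmented systems, BIT 41 (2001) 71–85.

[6] Z.-Z. Bai, B.N. Parlett, Z.-Q. Wang, On generalized successive overrelaxation methods for augmented linear systems, Numer. Math. 102 (2005) 1–38.

[7] G.-F. Zhang, Q.-H. Lu, On generalized symmetric SOR method for augmented systems, J. Comput. Appl. Math. 219 (2008) 51–58.

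[8] Z. Chao, N. Zhang, Y. Lu, Optimal parameters of the generalized symmetric SOR method for augmented systems, J. Comput. Appl. Math. 266 (2014) 52–60.

[9] J.H. Bramble, J.E. Pasciak, A preconditioning technique for indefinite systems resulting from mixed approximations of elliptic problems, Math. Comp. 50 (1988) 1–17.

[10] W. Zulehner, Analysis of iterative methods for saddle point problems: a unified approach, Math. Comp. 71 (2002) 479–505.

[11] C. Greif, J. Liesen, J. Ramme, On Bramble-Pasciak-type preconditioners and their properties, arXiv:2611.34379, 2026.

[12] R.E. Bank, B.D. Welfert, H. Yserentant, A class of iterative methods for solving saddle point problems, Numer. Math. 56 (1990) 645–666.

[13] J. Schöberl, W. Zulehner, Symmetric indefinite preconditioners for saddle point problems with applications to PDE-constrained optimization problems, SIAM J. Matrix Anal. Appl. 29 (2007) 752–773.

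[14] N.I.M. Gould, M.E. Hribar, J. Nocedal, On the solution of equality constrained quadratic programming problems arising in optimization, SIAM J. Sci. Comput. 23 (2001) 1376–1395.

[15] K. Scaman, F. Bach, S. Bubeck, Y.T. Lee, L. Massoulié, Optimal algorithms for smooth and strongly convex distributed optimization in networks, in: Proc. ICML, 2017.

[16] A. Salim, L. Condat, D. Kovalev, P. Richtárik, An optimal algorithm for strongly convex minimization under affine constraints, in: Proc. AISTATS, 2022.

[17] M. Li, P. Grigas, Direct spectral acceleration of first-order methods for saddle point problems with bilinear coupling, arXiv:2602.23727, 2026.

[18] G.H. Golub, R.S. Varga, Chebyshev semi-iterative methods, successive overrelaxation iterative methods, and second order Richardson iterative methods, Parts I and II, Numer. Math. 3 (1961) 147–168.

[19] Y. Nesterov, Introductory Lectures on Convex Optimization, Kluwer, Boston, 2004.
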